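\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\vv}[1]{\boldsymbol{#1}}
\newcommand{\vi}[2]{{#1}^{(#2)}}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{One Test Multiplier is Enough: A Short Proof for Descent With Approximate Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Valls and Leith that descent with approximate Lagrange multipliers approximately solves a convex optimisation. The absolute objective error at any point is bounded by the Lagrangian gap at an explicit test multiplier, which is zero or is supported on the most violated constraint. A single telescoping sum then yields both sides of the theorem, with smaller constants. The proof is self-contained and uses neither strong duality, nor a dual optimum, nor any bound on the sequence of multipliers.
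\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} this paper we revisit the dual subgradient method in which the Lagrangian is minimised inexactly and at a perturbed value of the multipliers. Such perturbations arise when multipliers are received late or are replaced by scaled queue lengths. The main theorem of Valls and Leith \cite[Theorem 3]{valls} gives upper and lower bounds, valid at every iteration, on the objective error of the averaged iterate. Their treatment of max-weight scheduling, discrete actions and unsynchronised updates rests on it.

The lower bound is the harder one, since the average may be infeasible and so cost less than the optimum. The usual remedy is a dual optimum, which prices the infeasibility of all points at once. However, the theorem concerns only one point at a time. The multiplier may therefore depend on that point, and can then be written down directly.

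We make two contributions.
\begin{enumerate}
\item A proof of \cite[Theorem 3]{valls}, under the same hypotheses, that consists of one convex combination and one telescoping sum. No external result is invoked.
\item A single bound on the absolute error that implies both of the original bounds, and whose limiting value is attained in an example.
\end{enumerate}
The entire argument is Lemma \ref{th:test} together with the Appendix.

\subsection{Related Work}
Finite-time bounds for primal averages under a constant step size were obtained by Nedi\'c and Ozdaglar \cite{nedic}, who use the Slater condition to show that the multipliers stay bounded. This approach is applied to max-weight in \cite{revisited} and to approximate multipliers in \cite{valls}; perturbed constraints are considered in \cite{control}. The proof in \cite{valls} starts from strong duality and bounds in turn the dual level sets, the multipliers, the dual function at the averaged multiplier and the Lagrangian at the pair of averages. It ends with two estimates of a complementary slackness term, one of which uses the Skorokhod map.

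Shorter analyses are known for related methods. For drift-plus-penalty, Neely \cite{neely} assumes that a Lagrange multiplier exists and controls the queues by solving a quadratic inequality. Closest to the present work are analyses that bound the Lagrangian at an arbitrary multiplier, and then take that multiplier twice as large as a dual optimum. Beck \cite[Theorem 3.60 and Section 8.5]{beck} does this for the exact dual subgradient method, Xu \cite[Lemma 2.4]{xu} states a two-sided objective bound of this kind, and Sabach and Teboulle \cite{sabach} use the device for accelerated schemes. We borrow the free multiplier and the factor of two from this line of work. Adapting it to approximate multipliers is the shortest earlier route to the theorem that we know of, but it needs a dual optimum, whose existence must first be deduced from the Slater condition by the strong duality theorem. Our proof removes that step.

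The two calculations that remain are classical. The telescoping sum is the basic estimate for projected subgradient steps, in the form used by Zinkevich \cite{zinkevich}. Mixing an infeasible point with a Slater point comes from the theory of exact penalties and error bounds, see Zangwill \cite{zangwill} and Robinson \cite{robinson}. What we add is the observation that these two calculations alone prove the whole theorem.

\subsection{Notation}
We keep the notation of \cite{valls}. The $j$'th element of a vector $\vv{x}$ is $\vi{x}{j}$, and $\vv{e}_j$ is the $j$'th unit vector. The relations $\preceq$, $\succeq$, $\prec$ and the positive part $[\cdot]^+$ act element by element.

\section{Preliminaries}

\subsection{Convex Optimisation}
Throughout, $P$ is the problem
\begin{align*}
& \underset{\vv{z} \in C}{\text{minimise}} \qquad\ f(\vv{z}) \\
& \text{subject to} \qquad \vv{g}(\vv{z}) \preceq \vv{0}
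\end{align*}
where the set $C\subseteq\mathbb{R}^n$, the objective $f$ and the $m$ elements of $\vv{g}$ are convex. As in \cite{valls}, $P$ has a solution $\vv{z}^\star$, with value $f^\star$, and $\bar g:=\max_{\vv{z}\in C}\|\vv{g}(\vv{z})\|_\infty$ is finite. Multipliers lie in $\mathbb{R}^m_+$, where the Lagrangian and dual function are defined by
\begin{align*}
L(\vv{z},\vv{\lambda}):=f(\vv{z})+\vv{\lambda}^T\vv{g}(\vv{z}),\qquad
q(\vv{\lambda}):=\inf_{\vv{z}\in C}L(\vv{z},\vv{\lambda}).
\end{align*}

\begin{definition}[Slater condition]
Some $\bar{\vv{z}}\in C$ satisfies $\vv{g}(\bar{\vv{z}})\prec\vv{0}$. We fix such a point and put
\begin{align*}
\upsilon:=-\max_j \vi{g}{j}(\bar{\vv{z}})>0,\qquad
\rho:=\frac{f(\bar{\vv{z}})-f^\star}{\upsilon}\ge 0 .
\end{align*}
\end{definition}

\subsection{Test Multipliers}
The next lemma reduces a two-sided estimate of the objective to a one-sided estimate of the Lagrangian.

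\begin{lemma}[Test Multiplier]\label{th:test}
Under the Slater condition, for each $\vv{y}\in C$ there is a $\vv{\theta}\succeq\vv{0}$ with $\|\vv{\theta}\|_2\le 2\rho$ such that
\begin{align*}
|f(\vv{y})-f^\star|\le L(\vv{y},\vv{\theta})-f^\star .
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $\Delta:=f(\vv{y})-f^\star$. If $\vv{y}$ is feasible then $\Delta\ge0$ and we take $\vv{\theta}=\vv{0}$. Otherwise let $s=\vi{g}{j}(\vv{y})>0$ be the largest element of $\vv{g}(\vv{y})$ and take $\vv{\theta}=2\rho\vv{e}_j$. The point $\vv{w}:=(\upsilon\vv{y}+s\bar{\vv{z}})/(\upsilon+s)\in C$ is feasible, since by convexity each element of $\vv{g}(\vv{w})$ is at most $(\upsilon s-s\upsilon)/(\upsilon+s)=0$. Hence
\begin{align*}
0\le f(\vv{w})-f^\star\le\frac{\upsilon}{\upsilon+s}(\Delta+\rho s).
\end{align*}
Thus $\rho s\ge\max\{0,-\Delta\}$, and so $L(\vv{y},\vv{\theta})-f^\star=\Delta+2\rho s\ge|\Delta|$.
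\end{IEEEproof}

\section{One Test Multiplier is Enough}

Applying Lemma \ref{th:test} to the averaged iterate gives our main result.

\begin{theorem}[Absolute Error]\label{th:main}
Let problem $P$ satisfy the Slater condition and let $\alpha>0$, $\epsilon\ge0$, $\sigma_0\ge0$. Suppose that for $k=1,2,\dots$ the points $\vv{z}_k\in C$ and multipliers $\vv{\lambda}_k,\vv{\mu}_k\in\mathbb{R}^m_+$ satisfy
\begin{align}
\vv{\lambda}_{k+1}=[\vv{\lambda}_k+\alpha\vv{g}(\vv{z}_k)]^+ \label{eq:update}
\end{align}
together with
\begin{itemize}
\item[(i)] Descent: $L(\vv{z}_k,\vv{\mu}_k)\le q(\vv{\mu}_k)+\epsilon$;
\item[(ii)] Approximate multipliers: $\|\vv{\lambda}_k-\vv{\mu}_k\|_\infty\le\alpha\sigma_0$.
\end{itemize}
Then for every $k\ge1$ and every $\bar\lambda\ge\|\vv{\lambda}_1\|_2+2\rho$, the average $\vv{z}^\diamond_k:=\frac1k\sum_{i=1}^k\vv{z}_i$ satisfies
\begin{align}
|f(\vv{z}^\diamond_k)-f^\star|\le\delta+\frac{\bar\lambda^2}{2\alpha k}, \label{eq:main}
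\end{align}
where $\delta:=\epsilon+\alpha m(\bar g^2/2+\sigma_0\bar g)$.
\end{theorem}
\begin{IEEEproof}
Given in the Appendix.
\end{IEEEproof}

The theorem of Valls and Leith follows by enlarging the constants.

\begin{corollary}[{\cite[Theorem 3]{valls}}]\label{th:original}
In the setting of Theorem \ref{th:main},
\begin{align*}
&-\frac{2m\bar\lambda^2}{\alpha k}-\alpha m(\bar g^2/2+\sigma_0(1+\bar g))-\epsilon\\
&\quad\le f(\vv{z}^\diamond_k)-f^\star
\le\epsilon+\alpha m(\bar g^2+\sigma_0(1+\bar g))+\frac{3m\bar\lambda^2}{2\alpha k}.
\end{align*}
\end{corollary}
\begin{IEEEproof}
Compare each side with (\ref{eq:main}) term by term, using $m\ge1$.
\end{IEEEproof}

Note that the statement in \cite{valls} asks only for some positive $\bar\lambda$ independent of $k$. The value used in its proof is $2\mathcal{Q}+\max\{\|\vv{\lambda}_1\|_2,\mathcal{Q}+\alpha m\bar g\}$ for a constant $\mathcal{Q}\ge\rho$ \cite[Lemmas 1 and 11]{valls}. This is at least $\|\vv{\lambda}_1\|_2+2\rho$, so Corollary \ref{th:original} holds for that value too. For us $\bar\lambda$ only bounds the distance from $\vv{\lambda}_1$ to the test multiplier. Boundedness of the sequence $\vv{\lambda}_k$, which matters for queue stability, is a separate statement that we neither use nor prove.

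\subsection{Example: The Limiting Bound is Attained}
The constant $\delta$ in (\ref{eq:main}) cannot be reduced in general. Take $m=1$, $C=\{(x,t):|x|\le t\le1\}$ and $g(x,t)=x$, so that $\bar g=1$ and $\delta=\epsilon+p$ with $p:=\alpha(1/2+\sigma_0)$. Let $f(x,t)=\delta t-px$. Then $f^\star=0$ and $(-1,1)$ is a Slater point. Put
\begin{align*}
(\vv{z}_k,\lambda_k,\mu_k)=
\begin{cases}
((1,1),\ \alpha\sigma_0,\ 0) & k\text{ odd},\\
((-1,1),\ \alpha\sigma_0+\alpha,\ 2p) & k\text{ even}.
\end{cases}
\end{align*}
Update (\ref{eq:update}) and condition (ii) hold by inspection. Since $L((x,t),\mu)=\delta t+(\mu-p)x$ and $|\mu_k-p|=p\le\delta$, we have $q(\mu_k)=0$ and $L(\vv{z}_k,\mu_k)=\epsilon$, so (i) holds as well. For every even $k$, $f(\vv{z}^\diamond_k)-f^\star=f(0,1)=\delta$.

\subsection{Two Variations}
The following remarks adapt the proof in the Appendix. Neither is needed for the results above.

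\subsubsection{Clipped Multipliers}
Theorem \ref{th:main} remains true when (\ref{eq:update}) clips each element to $[0,B]$ with $B\ge2\rho$. The test multiplier then lies in $[0,B]^m$, so clipping cannot increase the distance to it and (\ref{eq:step}) is unchanged.

\subsubsection{Signed Approximations}
In \cite{valls} the function $q$ is defined on $\mathbb{R}^m_+$, so condition (i) presupposes $\vv{\mu}_k\succeq\vv{0}$. If $L$ and $q$ are extended by the same formulas to all $\vv{\mu}_k\in\mathbb{R}^m$, then (\ref{eq:main}) holds with $\bar\lambda$ increased by $\alpha\sigma_0\sqrt m$. To see this, write $\vv{g}^\star:=\vv{g}(\vv{z}^\star)$, $\vv{g}_i:=\vv{g}(\vv{z}_i)$ and $\vv{\eta}:=-\alpha\sigma_0\vv{g}^\star/\bar g\succeq\vv{0}$. Conditions (i) and (ii) and $\vv{\lambda}_i^T\vv{g}^\star\le0$ give
\begin{align*}
L(\vv{z}_i,\vv{\lambda}_i)-f^\star
&\le\epsilon+\alpha\sigma_0\|\vv{g}_i-\vv{g}^\star\|_1\\
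&\le\epsilon+\alpha m\sigma_0\bar g+\vv{\eta}^T\vv{g}_i,
\end{align*}
because $|a-b|\le\bar g-ab/\bar g$ for $a,b\in[-\bar g,\bar g]$. Use this in place of (\ref{eq:descent}), and apply (\ref{eq:step}) with $\vv{\theta}+\vv{\eta}$ in place of $\vv{\theta}$. The terms $\vv{\eta}^T\vv{g}_i$ cancel, and $\|\vv{\eta}\|_2\le\alpha\sigma_0\sqrt m$.

\section{Conclusions}
Both error bounds for descent with approximate multipliers follow from one telescoping sum, provided that the test multiplier is chosen after the averaged iterate is known. A Slater point supplies this multiplier explicitly. As a result the dual problem needs no analysis at all, and the constants improve.

\section*{Appendix: Proof of Theorem \ref{th:main}}

Fix $k$, let $\vv{\theta}$ be the multiplier that Lemma \ref{th:test} assigns to $\vv{z}^\diamond_k\in C$, and write $\vv{g}_i:=\vv{g}(\vv{z}_i)$.

Since $\vv{z}^\star$ is feasible and $\vv{\mu}_i\succeq\vv{0}$, condition (i) gives $L(\vv{z}_i,\vv{\mu}_i)\le L(\vv{z}^\star,\vv{\mu}_i)+\epsilon\le f^\star+\epsilon$. Condition (ii) gives $(\vv{\lambda}_i-\vv{\mu}_i)^T\vv{g}_i\le\alpha m\sigma_0\bar g$. Adding these,
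\begin{align}
L(\vv{z}_i,\vv{\lambda}_i)-f^\star\le\epsilon+\alpha m\sigma_0\bar g. \label{eq:descent}
\end{align}

Taking positive parts cannot increase the distance to $\vv{\theta}\succeq\vv{0}$, so $\|\vv{\lambda}_{i+1}-\vv{\theta}\|_2^2\le\|\vv{\lambda}_i-\vv{\theta}+\alpha\vv{g}_i\|_2^2$. Expanding the square and using $\|\vv{g}_i\|_2^2\le m\bar g^2$,
\begin{align}
(\vv{\theta}-\vv{\lambda}_i)^T\vv{g}_i
\le\frac{\alpha m\bar g^2}{2}
+\frac{\|\vv{\lambda}_i-\vv{\theta}\|_2^2-\|\vv{\lambda}_{i+1}-\vv{\theta}\|_2^2}{2\alpha}. \label{eq:step}
\end{align}

The left sides of (\ref{eq:descent}) and (\ref{eq:step}) add up to $L(\vv{z}_i,\vv{\theta})-f^\star$, and the last term of (\ref{eq:step}) telescopes over $i=1,\dots,k$. By Lemma \ref{th:test} and the convexity of $L(\cdot,\vv{\theta})$, therefore,
\begin{align*}
|f(\vv{z}^\diamond_k)-f^\star|
&\le L(\vv{z}^\diamond_k,\vv{\theta})-f^\star
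\le\frac1k\sum_{i=1}^k\big(L(\vv{z}_i,\vv{\theta})-f^\star\big)\\
&\le\delta+\frac{\|\vv{\lambda}_1-\vv{\theta}\|_2^2}{2\alpha k}.
\end{align*}
As $\|\vv{\lambda}_1-\vv{\theta}\|_2\le\|\vv{\lambda}_1\|_2+2\rho\le\bar\lambda$, this proves (\ref{eq:main}). \hfill$\blacksquare$

\end{document}
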